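\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\bu}{\mathbf u}
\newcommand{\one}{\mathbf 1}
\newcommand{\tX}{\widetilde X}
\newcommand{\tY}{\widetilde Y}
\newcommand{\tC}{\widetilde C}
\newcommand{\hC}{\widehat C_n}
\newcommand{\oW}{\overline W}
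\newcommand{\oC}{\overline C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Gaussian Approximation for Q-Learning\\ When the Behavior Policy Has Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian limit of averaged asynchronous Q-learning depends on the behavior policy only through its visit frequencies. We show that the accuracy of this limit also depends on how much the policy remembers. Consider stepsizes of order $t^{-\beta}$ with $1/2<\beta<1$, and exploring behavior policies with $M$ internal states. After $n$ steps, the worst-case Wasserstein distance between the studentized average and a standard Gaussian has order $\min\{Mn^{1/2-\beta},n^{(1-\beta)/2}\}$. Our upper and lower bounds agree up to constants, and the upper bound assumes neither mixing nor ergodicity. The central limit theorem holds for all such policies exactly when $M=o(n^{\beta-1/2})$, so $\frac12\log_2n$ bits of memory can break it for every $\beta$. When the visit frequencies are stable, the best rate of convergence to the usual limit is $\sqrt M\,n^{-1/4}$. The proof applies Stein's method to a coupling that deletes one loop from the trajectory.
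\end{abstract}

\section{Introduction}

Q-learning \cite{WD} is an off-policy method: the data need not come from the policy being learned. Its convergence theory asks little of the behavior that collects the data, which may depend on the whole past as long as it keeps visiting every state-action pair \cite{Tsi,QW}. Confidence intervals require more than convergence. They rest on a Gaussian approximation for $X_n=\sqrt n(\bar Q_n-Q^\star)$, where $\bar Q_n$ is the Polyak--Ruppert average \cite{PJ}.

The quantitative theory of this approximation has been developed for behavior policies that look only at the current state. The first bounds had order $n^{-1/6}$ \cite{Liu1,RSUN}. Liu \cite{Liu2} proved that, for stepsizes of order $t^{-\beta}$, the Wasserstein error has order $n^{1/2-\beta}+n^{\beta-1}$ up to a logarithm. The first term is a bias caused by Markovian sampling, and the second is the gap between the finite-sample and limiting covariances. Zhang and Xie \cite{ZX2} obtained the same rate in $W_p$, without the logarithm, for stochastic approximation (SA) driven by a fixed uniformly ergodic chain. Linear SA is treated in \cite{SSMN,CQZ}. In particular, Cai, Qin and Zhang \cite{CQZ} show in dimension one that only the term $n^{1/2-\beta}$ survives normalization by the finite-sample variance. The constant-stepsize version of the bias is studied in \cite{HCX,ZX1}. Peng \cite{Peng1,Peng2} replaces mixing times by hitting times in last-iterate error bounds, again for memoryless behavior.

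Many behavior policies have an internal state. They repeat the previous action, follow an option \cite{SPS}, or keep a tally of recent outcomes. The limiting covariance does not see this state, because it involves only the visit frequencies. One can apply \cite{ZX2} to a single ergodic policy of this kind by enlarging the chain. The constants then depend on how fast the enlarged chain mixes, and two memory states already allow arbitrarily slow mixing. Work on adaptively collected data shows that adaptivity can bias sample means \cite{NTTZ}, but also that least squares remains asymptotically normal once the design stabilizes \cite{LW}. None of this tells us how large the bias found in \cite{Liu2} can become. To our knowledge, the following question has not been studied.

\begin{center}
\textit{How much memory can the behavior policy have before\\ the Gaussian approximation for Q-learning breaks down?}
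\end{center}

\subsection{Overview of Main Results}

We keep the algorithm and the polynomial stepsizes of \cite{Liu2}, and let the behavior be any exploring controller with $M$ memory states. Its visit frequencies need not settle within $n$ steps. We therefore first normalize $X_n$ by a covariance estimate $\hC$ that is computed from the observed transitions alone. Theorem~\ref{thm:upper} states that
\[
 W_1\bigl(\hC^{-1/2}X_n,\N(0,I)\bigr)\lesssim
 \min\Bigl\{\underbrace{Mn^{1/2-\beta}}_{\text{linear in the memory}},\
 \underbrace{n^{(1-\beta)/2}}_{\text{unlimited memory}}\Bigr\}.
\]
The constant is the same for all controllers with given exploration parameters.

Theorem~\ref{thm:lower} gives a matching lower bound for every $M$ on one fixed MDP with two states and two actions. The controller is a saturating counter that visits each pair with frequency $1/4$. Thus $n^{\beta-1/2}$ is the exact order of memory at which the central limit theorem can fail. The failure is specific to the algorithm, since the model-based estimator stays asymptotically normal on the same data.

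We then return to the limiting Gaussian $Z_\infty$. If visit counts over $k$ steps fluctuate by at most $\sqrt{\tau k}$, Theorem~\ref{thm:limit} gives
\[
 W_1(X_n,Z_\infty)\lesssim Mn^{1/2-\beta}+n^{\beta-1}+\tau n^{-\beta}.
\]
For $M=1$ and fixed $\tau$, this is the known rate of \cite{Liu2,ZX2}. For $M=n^{\vartheta}$ with $\vartheta<1/2$, and $\tau\le M\sqrt n$, the best stepsize exponent moves from $3/4$ to $3/4+\vartheta/2$. The sharp rate becomes $\sqrt M\,n^{-1/4}$.

The main tool is a way to decouple one transition from the rest of the trajectory without waiting for the chain to mix. We wait until the state, action and memory return to their current values, and cut out the loop in between. There are only $M|\mathcal S||\mathcal A|$ such triples. Hence these loops, truncated at time $n$, have average length $O(M)$ on every trajectory.

\section{Preliminaries}

Consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, transition kernel $P$, rewards $r(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. Write $d=|\mathcal S||\mathcal A|$ and $H=(1-\gamma)^{-1}$. We use $x=(s,a)$ for a state-action pair and $\bu_x\in\R^d$ for its basis vector. For $q\in\R^d$, put $V(q)(s)=\max_aq(s,a)$. The optimal Q-function is $Q^\star$, and $V^\star=V(Q^\star)$.

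A \emph{controller with $M$ memory states} consists of an initial law for $(s_0,m_0)\in\mathcal S\times\{1,\dots,M\}$ and two time-independent kernels $\pi_{\rm b},\Pi_{\rm b}$. The data are generated by
\[
 a_t\sim\pi_{\rm b}(\cdot\mid s_t,m_t),\qquad
 s_{t+1}\sim P(\cdot\mid x_t),\qquad
 m_{t+1}\sim\Pi_{\rm b}(\cdot\mid m_t,x_t,s_{t+1}),
\]
where $x_t=(s_t,a_t)$. Then $z_t=(x_t,m_t)$ is a time-homogeneous Markov chain on $dM$ states. Let $\cF_t=\sigma(z_0,\dots,z_t)$. The learner does not observe $m_t$ and does not know $M$. The memoryless setting is $M=1$.

\begin{assumption}[Exploration]\label{ass:explore}
For fixed $k_0\ge1$ and $p_0>0$, every pair $x$ and every $t\ge0$ satisfy
\[
 \Prob\bigl(x\in\{x_{t+1},\dots,x_{t+k_0}\}\mid\cF_t\bigr)\ge p_0 .
\]
\end{assumption}

This is a variant of the condition in \cite{QW}. It holds if the MDP is communicating and $\pi_{\rm b}\ge\epsilon>0$, with $k_0,p_0$ determined by the MDP and $\epsilon$. It also follows from the mixing and exploration assumption in \cite{Liu2}. It allows the memory to be slowly mixing, periodic or reducible. We write $\cB_M$ for the set of controllers with at most $M$ memory states that satisfy Assumption~\ref{ass:explore}.

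\paragraph{Notation.}
Unmarked norms are Euclidean for vectors and operator norms for matrices and linear maps. The distance $W_1$ uses Euclidean cost, and $Z\sim\N(0,I_d)$. The constants $C,c>0$, those in $O(\cdot)$, and the threshold in ``$n$ large'' depend only on the MDP, on $k_0,p_0$, and on the stepsize parameters. In particular, they do not depend on $M$ or on the controller.

\section{Main Results}

From a deterministic $Q_0\in[0,H]^d$, Q-learning runs
\begin{equation}\label{eq:alg}
 Q_{t+1}=Q_t+\alpha_t\theta_t\bu_{x_t},\qquad
 \theta_t=r(x_t)+\gamma V(Q_t)(s_{t+1})-Q_t(x_t),\qquad
 \alpha_t=c_0(t+b)^{-\beta},
\end{equation}
where $\frac12<\beta<1$, $c_0>0$, $b\ge1$ and $\alpha_0\le1$. The iterates stay in $[0,H]^d$. Set
\[
 \Delta_t=Q_t-Q^\star,\qquad \bar Q_n=\frac1n\sum_{k=1}^nQ_k,\qquad X_n=\sqrt n\,(\bar Q_n-Q^\star).
\]
To estimate the covariance, let $\hat y_t$ be the pair formed by $s_{t+1}$ and a greedy action of $Q_t$ at that state. Define $\widehat B_t=I-\alpha_t\bu_{x_t}(\bu_{x_t}-\gamma\bu_{\hat y_t})^\top$ and
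\begin{equation}\label{eq:Chat}
 \widehat W_t=\alpha_t\sum_{k=t+1}^n\widehat B_{k-1}\cdots\widehat B_{t+1},\qquad
 \hC=\frac1n\Bigl(I+\sum_{t=0}^{n-1}\theta_t^2\,\widehat W_t\bu_{x_t}\bu_{x_t}^\top\widehat W_t^\top\Bigr),\qquad
 Y_n=\hC^{-1/2}X_n .
\end{equation}
Empty products equal $I$. The matrix $\hC$ is an empirical version of the finite-sample covariance in \cite{Liu2}, and one backward pass over the run computes it.

\subsection{Assumptions}

The noise at the fixed point is
\[
 \varepsilon_t=\xi_t\bu_{x_t},\qquad \xi_t=r(x_t)+\gamma V^\star(s_{t+1})-Q^\star(x_t).
\]
Under every controller, $\E[\xi_t\mid\cF_t]=0$ and $\E[\xi_t^2\mid\cF_t]=\sigma^2(x_t)$, where $\sigma^2(x)=\gamma^2\operatorname{Var}_{s'\sim P(\cdot\mid x)}V^\star(s')$.

\begin{assumption}\label{ass:mdp}
Each state $s$ has a unique optimal action $\pi^\star(s)$, and $\sigma^2(x)>0$ for all $x$.
\end{assumption}

In the setting of \cite{Liu2}, this is equivalent to the quadratic remainder and covariance conditions imposed there; see Lemma~A.2 of that paper. We write
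\[
 (P^{\pi^\star}q)(x)=\sum_{s'}P(s'\mid x)q(s',\pi^\star(s')),\qquad L=I-\gamma P^{\pi^\star},\qquad\Gamma=\diag(\sigma^2(x)).
\]

\subsection{Upper Bound}

Our rate is
\[
 \Psi_n(M)=\min\{Mn^{1/2-\beta},\,n^{(1-\beta)/2}\}.
\]

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:mdp}, for all $n\ge2$, all $M\ge1$, and every controller in $\cB_M$,
\[
 W_1(Y_n,Z)\le C\,\Psi_n(M),\qquad
 \|X_n\|_{L^2}+\|Y_n\|_{L^2}\le C\{1+\Psi_n(M)\}.
\]
\end{theorem}

We outline the argument here. The full proof is in Appendix~\ref{app:upper}.

\paragraph{Weights that depend on the future.}
After a short initial phase, the greedy policy equals $\pi^\star$ with high probability. Up to a negligible error, we then have $Y_n=n^{-1/2}\sum_tG_t\varepsilon_t$ with $n^{-1}\sum_tG_t\varepsilon_t\varepsilon_t^\top G_t^\top=I$. The matrices $G_t$ are bounded and change by $O(\alpha_t)$ per step. They depend on the visits after time $t$, which a controller can correlate with $\varepsilon_t$. This correlation is the bias.

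\paragraph{Deleting a loop.}
Let $h_t$ be the time that the chain needs to return to $z_t$, suitably truncated. Removing these $h_t$ steps leaves a trajectory with the original law that is conditionally independent of $\varepsilon_t$ given $\cF_t$. The removal changes $G_t$ by $O(\alpha_th_t)$. It changes $Y_n$ by $n^{-1/2}G_t$ times the noise in the loop, again up to $O(\alpha_th_t)$.

\paragraph{Counting loops.}
Loops based at the same value of $z$ are disjoint, so each time lies in at most $dM$ loops. The total error in Stein's identity is therefore of order
\[
 \frac1{\sqrt n}\sum_{t<n}\alpha_th_t\le\frac{CM}{\sqrt n}\sum_{t<n}\alpha_t\le CMn^{1/2-\beta}.
\]
The other bound in $\Psi_n(M)$ comes from the $O(\sqrt{\alpha_t})$ size of the iterate error, which needs only exploration.

\medskip
The count is a pathwise form of Kac's return-time formula \cite{Kac}. Excursions are a classical tool in Berry--Esseen theorems for Markov chains \cite{Bol}, and our use of a decoupled copy follows the pattern of Stein couplings \cite{CR}. The couplings used for SA in \cite{ZX2,CQZ} keep the time index fixed, and their cost depends on mixing. Ours shifts the rest of the trajectory in time, which has little effect on an average.

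\subsection{Lower Bound}

Consider the MDP
\begin{equation}\label{eq:mdp}
 \mathcal S=\mathcal A=\{-1,1\},\qquad P(s'\mid s,a)=\tfrac12,\qquad r(s,a)=\frac{2+s+a}4,\qquad\gamma=\tfrac12 .
\end{equation}
Here $Q^\star=r+3/4$, $\pi^\star\equiv1$ and $\xi_t=s_{t+1}/8$, so Assumption~\ref{ass:mdp} holds. The \emph{$K$-counter} starts from a uniform $(s_0,m_0)\in\mathcal S\times\{1,\dots,K\}$ and uses
\begin{equation}\label{eq:counter}
 m_{t+1}=\min\{K,\max\{1,m_t+s_t\}\},\qquad
 \pi_{\rm b}(a\mid s,m)=\frac12+\frac a4\phi(m),\qquad
 \phi(m)=-\cos\frac{\pi(m-\frac12)}K .
\end{equation}
Saturating counters of this kind appear in the theory of finite-memory testing of Hellman and Cover \cite{HC}. For every $K$, the pair $x_t$ is uniformly distributed at each time. Assumption~\ref{ass:explore} holds with $k_0=1$ and $p_0=1/8$, and we use these values whenever we discuss \eqref{eq:mdp}. The $1$-counter is the uniform memoryless policy.

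\begin{theorem}\label{thm:lower}
On the MDP \eqref{eq:mdp}, for $n$ large and every $M\ge1$, there is $K\le\min\{M,n^{\beta/2}\}$ such that the $K$-counter satisfies
\[
 W_1(Y_n,Z)\ge c\,\Psi_n(M),\qquad\|\E X_n\|\ge c\,\Psi_n(M).
\]
\end{theorem}

The theorem rests on the following estimate of the mean.

\begin{proposition}\label{prop:bias}
There are constants $K_0\ge2$ and $c_2\in(0,1]$ such that, for $n$ large, the $K$-counter has $\|\E X_n\|\ge cKn^{1/2-\beta}$ whenever $K=1$ or $K_0\le K\le c_2n^{\beta/2}$.
\end{proposition}

The order can be read off from the construction. One transition moves the iterate by about $\alpha_t$ and the action probabilities by about $1/K$. The counter retains this displacement for about $K^2$ steps. As long as $K^2\alpha_t$ is small, the iterate retains its own displacement for at least as long. The covariance between the action and the iterate is then of order $K\alpha_t$.

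\begin{corollary}\label{cor:threshold}
If $M_n=o(n^{\beta-1/2})$, then under Assumption~\ref{ass:mdp}, $Y_n$ converges in distribution to $Z$ along every sequence of controllers in $\cB_{M_n}$. Otherwise, on the MDP \eqref{eq:mdp}, there is a sequence of counters in $\cB_{M_n}$ along which $Y_n$ does not converge in distribution to $Z$, and $X_n$ does not converge to any centered Gaussian.
\end{corollary}

Since $\beta<1$, the choice $M_n=\lceil\sqrt n\rceil$ falls in the second case for every admissible stepsize.

\begin{remark}
The empirical visit frequencies of these counters converge to $1/4$, by Lemma~\ref{lem:counter} and $K^2\le n^\beta$. The martingale central limit theorem therefore applies to the empirical transition probabilities. By the delta method, the optimal Q-function of the empirical MDP has the same Gaussian limit as under the uniform policy. Convergence of the frequencies is thus enough for the model-based estimator, but not for averaged Q-learning.
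\end{remark}

\section{Approximation by the Limiting Gaussian}\label{sec:limit}

A deterministic Gaussian target requires some control of the visit frequencies.

\begin{assumption}[Stable frequencies]\label{ass:freq}
There are a probability vector $\mu$ and a number $\tau\ge1$ such that, for all $x$ and all $0\le i<j$,
\[
 \Bigl\|\sum_{i\le t<j}\bigl(\one\{x_t=x\}-\mu(x)\bigr)\Bigr\|_{L^4}\le\sqrt{\tau(j-i)} .
\]
\end{assumption}

If $(z_t)$ is irreducible, the Poisson equation shows that this holds for some finite $\tau$. Assumption~\ref{ass:explore} forces $\mu(x)\ge p_0/k_0$, and our constants will depend on neither $\mu$ nor $\tau$. As in \cite{Liu2}, put
\[
 D=\diag(\mu),\qquad A=DL,\qquad S=D\Gamma,\qquad\Sigma_\infty=A^{-1}SA^{-\top},\qquad Z_\infty\sim\N(0,\Sigma_\infty).
\]

\subsection{Upper Bound}

\begin{theorem}\label{thm:limit}
Under Assumptions~\ref{ass:mdp} and \ref{ass:freq}, every controller in $\cB_M$ satisfies, for $n\ge2$,
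\[
 W_1(X_n,Z_\infty)\le C\{\Psi_n(M)+n^{\beta-1}+\tau n^{-\beta}\}.
\]
\end{theorem}

The last term is at most $Mn^{1/2-\beta}$ whenever $\tau\le M\sqrt n$. In that range, the bound is determined by the memory and the stepsize.

\subsection{Lower Bound}

On the MDP \eqref{eq:mdp}, let $\mathcal W_n(M)$ be the supremum of $W_1(X_n,Z_\infty)$ over the controllers in $\cB_M$ that satisfy Assumption~\ref{ass:freq} with $\mu\equiv1/4$ and $\tau=M\sqrt n$. All of them have the same target $Z_\infty$.

\begin{theorem}\label{thm:sharp}
For $n$ large and $1\le M\le n^{\beta/2}$,
\[
 c\{Mn^{1/2-\beta}+n^{\beta-1}\}\le\mathcal W_n(M)\le C\{Mn^{1/2-\beta}+n^{\beta-1}\}.
\]
For $M>n^{\beta/2}$, we have $\mathcal W_n(M)\ge cn^{(1-\beta)/2}$.
\end{theorem}

The product of the two terms is $Mn^{-1/2}$ for every $\beta$. Balancing them gives the following.

\begin{corollary}
Let $M=\lfloor n^\vartheta\rfloor$ with $0\le\vartheta<1/2$. For every fixed $\beta\in(1/2,1)$ and $n$ large, $\mathcal W_n(M)\ge c\sqrt M\,n^{-1/4}$. For $\beta=3/4+\vartheta/2$, also $\mathcal W_n(M)\le C\sqrt M\,n^{-1/4}$.
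\end{corollary}

\section{Conclusion and Future Work}

In the worst case, a behavior policy with $M$ memory states multiplies the Markovian bias of Q-learning by $M$, until the bias reaches the size of the iterate error itself. This determines the Gaussian approximation rate up to constants, and it identifies the amount of memory at which the central limit theorem fails.

Three questions remain. First, we have not tracked the dependence on $d$, $\gamma$ or the exploration parameters, and we make no sharpness claim for the term $\tau n^{-\beta}$. Second, policies that read the current Q-table have too many states for our bound to be informative, and they call for an analysis that uses their structure. Third, it would be useful to find a model-free update whose Gaussian limit holds whenever the visit frequencies converge.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

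Proposition~\ref{prop:linear} reduces the theorem to a linear recursion. Proposition~\ref{prop:stein} proves an approximate Stein identity for that recursion, using the loop estimate in Proposition~\ref{prop:delete}. Sections~\ref{app:specific} and \ref{app:support} contain the auxiliary bounds, which do not rely on these propositions.

\paragraph{Conventions.}
Let $\ell=\log(en)$, $t_0=\lceil\ell^4\rceil$ and $\nu_t=\sqrt{\alpha_t\ell}$. Since $\|X_n\|+\|Y_n\|\le Cn$, we may assume that $n$ is large. Then, for $t\ge t_0$ and $h\ge0$,
\begin{equation}\label{eq:steps}
 \ell^2\le\frac1{\alpha_t}\le\frac t4,\qquad
 0\le\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\le1,\qquad
 0\le\alpha_t-\alpha_{t+h}\le\frac{h\alpha_t}t,\qquad n\alpha_n\ge\ell^3 .
\end{equation}
In particular, $\alpha_u\ge\alpha_t/2$ for $t\le u\le t+\lceil1/\alpha_t\rceil$. Any fixed power of $\ell$ is $O(\sqrt n\,\nu_n)$, and $\nu_n=o(n^{1/2-\beta})$. Time sums without limits run over $[t_0,n)$. We have $\sum_t\alpha_t\le Cn\alpha_n$ and $\sum_t\nu_t\le Cn\nu_n$.

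\paragraph{The linear recursion.}
With $y_t=(s_{t+1},\pi^\star(s_{t+1}))$, define
\[
 D_t=\bu_{x_t}\bu_{x_t}^\top,\qquad A_t=\bu_{x_t}(\bu_{x_t}-\gamma\bu_{y_t})^\top,\qquad B_t=I-\alpha_tA_t .
\]
For $t_0\le t<n$, set
\begin{equation}\label{eq:lin}
 e_{t_0}=0,\quad e_{t+1}=B_te_t+\alpha_t\varepsilon_t,\qquad
 \Lambda_n=I,\quad\Lambda_t=I+\Lambda_{t+1}B_t,\qquad W_t=\alpha_t\Lambda_{t+1}.
\end{equation}
Since $|\xi_t|\le H$, induction gives $\|e_t\|_\infty\le H^2$. The linear counterparts of $X_n,\hC,Y_n$ are
\[
 \tX=\frac1{\sqrt n}\sum_{k=t_0}^ne_k=\frac1{\sqrt n}\sum_tW_t\varepsilon_t,\qquad
 \tC=\frac1n\Bigl(I+\sum_tW_t\varepsilon_t\varepsilon_t^\top W_t^\top\Bigr),\qquad
 \tY=\tC^{-1/2}\tX .
\]
Write $G_t=\tC^{-1/2}W_t$.

\paragraph{Loops.}
For $t_0\le t<n$, let $R_t=\inf\{k\ge1:z_{t+k}=z_t\}$, which may be infinite, and
\[
 h_t=\min\{R_t,\lceil1/\alpha_t\rceil,n-t\},\qquad
 \zeta_t=\sum_{t\le u<t+h_t}\varepsilon_u,\qquad
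 \chi_t=\alpha_th_t+\one\{t+h_t=n\}.
\]
Call $t$ \emph{short} if $R_t<\min\{\lceil1/\alpha_t\rceil,n-t\}$. If $t$ is not short, then $\chi_t\ge1$.

If $t<t'$ and $z_t=z_{t'}$, then $t+h_t\le t'$. Hence each $u\in[t_0,n)$ lies in at most $dM$ of the intervals $[t,t+h_t)$. Taking $u=n-1$ shows that at most $dM$ indices have $t+h_t=n$. Since $\alpha_t\le2\alpha_u$ on $[t,t+h_t)$, every trajectory satisfies
\begin{equation}\label{eq:count}
 \sum_t\chi_t\le CMn\alpha_n,\qquad\sum_th_t\nu_t\le CMn\nu_n .
\end{equation}
The same count shows that $O_u=\sum_{t:\,t<u<t+h_t}\varepsilon_t$ has norm at most $CM$. This vector is $\cF_u$-measurable, because each $t+h_t$ is a stopping time and $\varepsilon_t$ is $\cF_{t+1}$-measurable.

\paragraph{The good event.}
Let $\cE$ be the event on which the following two statements hold.
\begin{itemize}
\item[(E1)] Every interval in $[0,n)$ of length $k\ge\ell^2$ contains at least $p_0k/(4k_0)$ visits to every pair.
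\item[(E2)] For all $t_0\le i<j\le n$, we have $\|\sum_{i\le u<j}v_u\|\le C_1\sqrt{(j-i)\ell}$ when $v_u$ is any of
\[
 \varepsilon_u,\qquad\varepsilon_u\varepsilon_u^\top-D_u\Gamma,\qquad A_u-D_uL,\qquad M^{-1}O_u\varepsilon_u^\top .
\]
\end{itemize}
The four sequences in (E2) are bounded martingale differences. For (E1), split the interval into blocks of length $k_0$ and use Assumption~\ref{ass:explore}. The Azuma--Hoeffding inequality and a union bound give $\Prob(\cE^c)\le n^{-10}$ for a large enough constant $C_1$.

Every trajectory satisfies $\|W_t\|\le Cn$ and $\|\tC^{-1/2}\|\le\sqrt n$. The integrands in this section are therefore $O(n^4)$, and the failure of up to $n+1$ copies of $\cE$ changes their expectations by $O(n^{-5})$. We absorb these terms into the constants.

\begin{proposition}\label{prop:linear}
On $\cE$, we have $\|X_n-\tX\|+\|\hC-\tC\|\le C\nu_n$.
\end{proposition}

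\begin{proposition}\label{prop:stein}
Let $\psi\in C^3(\R^d)$ satisfy $\|\nabla\psi(0)\|\le1$, $\sup\|\nabla^2\psi\|\le1$ and $\sup\|\nabla^3\psi\|\le\ell$. Then
\[
 \bigl|\E[\tY^\top\nabla\psi(\tY)-\tr\nabla^2\psi(\tY)]\bigr|\le CMn^{1/2-\beta}\bigl(1+\|\nabla\psi(\tY)\|_{L^2}\bigr).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Proposition~\ref{prop:stein} to a constant multiple of the function $\psi$ in Lemma~\ref{lem:stein}. This gives $W_1(\tY,Z)\le CMn^{1/2-\beta}$. Next take $\psi(y)=\|y\|^2/2$. Then
\[
 \|\tY\|_{L^2}^2\le d+CMn^{1/2-\beta}(1+\|\tY\|_{L^2}),
\]
so $\|\tY\|_{L^2}\le C(1+Mn^{1/2-\beta})$. Parts (iii) and (iv) of Lemma~\ref{lem:good} also give
\[
 \|\tY\|_{L^2}\le Cn^{-1/2}\sum_{k=t_0}^n\sqrt{\alpha_k}\le Cn^{(1-\beta)/2}.
\]
Since $W_1(\tY,Z)\le\|\tY\|_{L^2}+\sqrt d$, we conclude that $W_1(\tY,Z)\le C\Psi_n(M)$ and $\|\tY\|_{L^2}\le C(1+\Psi_n(M))$.

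On $\cE$, Proposition~\ref{prop:linear} and Lemma~\ref{lem:good}(iv) place the eigenvalues of $\tC$ and $\hC$ in a fixed interval $[c,C]$. By Lemma~\ref{lem:sqrt}, on this event
\[
 \|Y_n-\tY\|\le C\nu_n(1+\|\tY\|),\qquad\|X_n\|\le C\|Y_n\|.
\]
Both claims follow, since $\nu_n\le\min\{1,\Psi_n(M)\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
Let $t_1=\lceil\ell^{4/(1-\beta)}\rceil$, so that $\sum_{t_0\le u<t_1}\alpha_u\ge\ell^2$. By Lemma~\ref{lem:good}(iii), $\|\Delta_t\|\le C\nu_t$ for $t_1\le t\le n$. For $n$ large this is less than half the smallest action gap. Hence, for $t_1\le t<n$,
\[
 \widehat B_t=B_t,\qquad\widehat W_t=W_t,\qquad|\theta_t-\xi_t|\le C\nu_t,\qquad\Delta_{t+1}-e_{t+1}=B_t(\Delta_t-e_t).
\]
It follows that $\sum_{k=t_1}^n(\Delta_k-e_k)=\Lambda_{t_1}(\Delta_{t_1}-e_{t_1})$, which is $O(t_1)$ by Lemma~\ref{lem:good}(ii). The earlier terms are bounded, so $\|X_n-\tX\|\le Ct_1/\sqrt n$.

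Each $B_u$ and $\widehat B_u$ is nonnegative with row sums at most one. Thus $\|\widehat W_t\|$ and $\|W_t\|$ are at most $C(t_1+\|\Lambda_{t_1}\|)\le Ct_1$ for $t<t_1$. Consequently,
\[
 \|\hC-\tC\|\le\frac{Ct_1^3}n+\frac Cn\sum_t\nu_t .
\]
Both bounds are $O(\nu_n)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stein}}

Fix $t\in[t_0,n)$ and define a second trajectory $z'$ as follows. Put $z'_u=z_u$ for $u\le t$. If $t$ is short, put $z'_u=z_{u+h_t}$ for $u>t$. Otherwise, continue from $z_t$ with an independent run of the chain. Primes denote quantities computed from $z'$ with the same stepsizes and the same $n$.

Whether $t$ is short is known at the stopping time $t+h_t$. In both cases, conditionally on $\cF_{t+h_t}$, the continuation of $z'$ is a run of the chain started at $z_t$. For short $t$ this is the strong Markov property. Therefore, for every bounded function $F$ of the trajectory,
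\begin{equation}\label{eq:decouple}
 \E[F(z')\mid\cF_{t+h_t}]=\E[F(z)\mid\cF_t].
\end{equation}
In particular, $z'$ has the same law as $z$.

\begin{proposition}\label{prop:delete}
On $\cE\cap\cE'$, if $t$ is short, then
\[
 \|G_t-G_t'\|+\|\tY-\tY'-n^{-1/2}G_t\zeta_t\|\le C\alpha_th_t .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:stein}]
Let $F_t=G_t^\top\nabla\psi(\tY)$. Since $h_t\ge1$, the vector $\varepsilon_t$ is $\cF_{t+h_t}$-measurable. By \eqref{eq:decouple}, $\E[\varepsilon_t^\top F_t']=\E[\varepsilon_t^\top\E(F_t\mid\cF_t)]=0$. Hence
\begin{equation}\label{eq:ibp}
 \E[\tY^\top\nabla\psi(\tY)]=\frac1{\sqrt n}\sum_t\E[\varepsilon_t^\top(F_t-F_t')],
\end{equation}
where the prime in each summand refers to the trajectory constructed for that $t$.

\paragraph{One summand.}
We claim that, on $\cE\cap\cE'$,
\begin{equation}\label{eq:taylor}
 \bigl\|F_t-F_t'-n^{-1/2}G_t^\top\nabla^2\psi(\tY)G_t\zeta_t\bigr\|
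 \le C\chi_t\bigl(1+\|\nabla\psi(\tY)\|+\|\nabla\psi(\tY')\|\bigr).
\end{equation}
By Lemma~\ref{lem:good}, $G_t$ and $G_t'$ are bounded. By (E2) and \eqref{eq:steps}, the vector $v=n^{-1/2}G_t\zeta_t$ satisfies
\[
 \ell\|v\|^2\le Ch_t\ell^2/n\le C\alpha_th_t\le C.
\]
If $t$ is not short, then $\chi_t\ge1$ and \eqref{eq:taylor} follows by bounding the three terms separately. If $t$ is short, write
\[
 F_t-F_t'=(G_t-G_t')^\top\nabla\psi(\tY')+G_t^\top\{\nabla\psi(\tY)-\nabla\psi(\tY-v)\}+G_t^\top\{\nabla\psi(\tY-v)-\nabla\psi(\tY')\}.
\]
Proposition~\ref{prop:delete} controls the first and third terms. The second is $G_t^\top\nabla^2\psi(\tY)v+O(\ell\|v\|^2)$. This proves \eqref{eq:taylor}.

\paragraph{Summing the errors.}
Let $N_t=\E[\|\nabla\psi(\tY)\|\mid\cF_t]$. Since $\chi_t$ is $\cF_{t+h_t}$-measurable, \eqref{eq:decouple} gives $\E[\chi_t\|\nabla\psi(\tY')\|]=\E[\chi_tN_t]$. By \eqref{eq:count} and Doob's inequality,
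\[
 \sum_t\E[\chi_tN_t]\le CMn\alpha_n\,\E\max_tN_t\le CMn\alpha_n\|\nabla\psi(\tY)\|_{L^2}.
\]
The other two terms on the right of \eqref{eq:taylor} are summed directly with \eqref{eq:count}. Substituting in \eqref{eq:ibp}, we obtain
\begin{equation}\label{eq:kernel}
 \bigl|\E[\tY^\top\nabla\psi(\tY)]-\E\tr\{\nabla^2\psi(\tY)\mathcal K\}\bigr|\le CMn^{1/2-\beta}\bigl(1+\|\nabla\psi(\tY)\|_{L^2}\bigr),
\end{equation}
where $\mathcal K=n^{-1}\sum_tG_t\varepsilon_t\zeta_t^\top G_t^\top$.

\paragraph{The matrix $\mathcal K$.}
Work on $\cE$. Separating the first term of each $\zeta_t$ gives
\[
 \mathcal K=I-\frac1n\tC^{-1}+\frac1n\sum_t\sum_{t<u<t+h_t}G_t\varepsilon_t\varepsilon_u^\top G_t^\top .
\]
We replace $G_t$ by $G_u$ in the double sum. For fixed $t$, the linear maps $v\mapsto G_u\varepsilon_tv^\top G_u^\top-G_t\varepsilon_tv^\top G_t^\top$ vanish at $u=t$. By Lemma~\ref{lem:good}, their total variation over $t\le u<t+h_t$ is $O(\alpha_th_t)$. Summation by parts and (E2) bound the change in the inner sum by $C\alpha_th_t\sqrt{h_t\ell}\le Ch_t\nu_t$. Using \eqref{eq:count} and exchanging the sums,
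\[
 \mathcal K=I+\frac1n\sum_uG_u(O_u\varepsilon_u^\top)G_u^\top+O(M\nu_n).
\]
Lemma~\ref{lem:slow} with constant $\omega_u$, applied to the last sequence in (E2), shows that the middle term is $O(M\nu_n)$. Thus $\|\mathcal K-I\|\le CM\nu_n\le CMn^{1/2-\beta}$, and \eqref{eq:kernel} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:delete}}

\begin{proof}
Write $h=h_t$, so that $\alpha_th\le1$, $t+h<n$ and $z_{t+h}=z_t$. The pair $(A_u',\varepsilon_u')$ equals $(A_u,\varepsilon_u)$ for $u<t$, and equals $(A_{u+h},\varepsilon_{u+h})$ for $u\ge t$. Lemma~\ref{lem:good} applies to both trajectories. We use its decay factors $\rho_{i,j}$, whose sums are bounded in Lemma~\ref{lem:sums}.

\paragraph{The weights.}
Put $J_u=\Lambda_u'-\Lambda_{u+h}$ for $t\le u\le n-h$. Then $\|J_{n-h}\|\le Ch$. For $u<n-h$, \eqref{eq:lin} gives
\[
 J_u=J_{u+1}B_{u+h}-(\alpha_u-\alpha_{u+h})\Lambda_{u+1}'A_{u+h}.
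\]
The last term is $O(h/u)$. Unrolling and using $\alpha_uh\le1$,
\[
 \|J_u\|\le Ch\Bigl(\rho_{u+h,n}+\frac1u\sum_{k\ge u+h}\rho_{u+h,k}\Bigr)\le Ch\Bigl(\rho_{u,n}+\frac1{u\alpha_u}\Bigr)\le Ch .
\]
The increments of $\Lambda$ and $\Lambda'$ are bounded. Hence $\|\Lambda_t'-\Lambda_t\|\le Ch$ and $\|W_t'-W_t\|\le C\alpha_th$. For $u\le t$, we have $\Lambda_u'-\Lambda_u=(\Lambda_t'-\Lambda_t)B_{t-1}\cdots B_u$. Consequently,
\begin{align*}
 \|W_u'-W_u\|&\le Ch\alpha_u\rho_{u,t}&&(t_0\le u<t),\\
 \|W_u'-W_{u+h}\|=\|\alpha_uJ_{u+1}+(\alpha_u-\alpha_{u+h})\Lambda_{u+h+1}\|&\le Ch(\alpha_u\rho_{u,n}+1/u)&&(t\le u<n-h).
\end{align*}
These bounds sum to $O(h\ell)$. They match the terms of $n\tC'$ with terms of $n\tC$ that contain the same noise vector, leaving $h$ bounded terms unmatched in each sum. So $\|\tC-\tC'\|\le Ch\ell/n$. Lemma~\ref{lem:sqrt} gives
\begin{equation}\label{eq:Cdiff}
 \|\tC^{-1/2}-(\tC')^{-1/2}\|\le Ch\ell/n\le C\alpha_th,
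\end{equation}
and the bound on $G_t-G_t'$ follows.

\paragraph{The average.}
We have $e_u'=e_u$ for $u\le t$. Put $\delta_u=e_{u+h}-e_u'$ for $t\le u\le n-h$. Then
\[
 \sqrt n(\tX-\tX')=\sum_{u=t}^{t+h-1}e_u+\sum_{u=t}^{n-h}\delta_u-\sum_{u=n-h+1}^ne_u'=\sum_{u=t}^{n-h}\delta_u+O(h\nu_t).
\]
Subtracting the two recursions gives $\delta_{u+1}=B_{u+h}\delta_u+(\alpha_{u+h}-\alpha_u)(\varepsilon_{u+h}-A_{u+h}e_u')$. With $q_k=1-\alpha_{k-h}/\alpha_k$, it follows that
\begin{equation}\label{eq:delta}
 \sum_{u=t}^{n-h}\delta_u=\Lambda_{t+h}\delta_t+\sum_{k=t+h}^{n-1}q_kW_k\varepsilon_k-\sum_{k=t+h}^{n-1}q_kW_kA_ke_{k-h}'.
\end{equation}
Here $h\le k/4$, so $|q_k|\le Ch/k$ and $|q_k-q_{k-1}|\le Ch/k^2$. The last sum is at most $Ch\sum_{k\ge t}\nu_k/k\le Ch\nu_t$ in norm. Lemma~\ref{lem:slow} with $\omega_k=Ch/k$ bounds the middle sum by
\[
 Ch\sum_{k\ge t}\frac{\nu_k}k+\frac{Ch\nu_n}{n\alpha_n}\le Ch\nu_t .
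\]
For the first term of \eqref{eq:delta}, write
\[
 \delta_t=e_{t+h}-e_t=\alpha_t\zeta_t+\sum_{u=t}^{t+h-1}(\alpha_u-\alpha_t)\varepsilon_u-\sum_{u=t}^{t+h-1}\alpha_uA_ue_u .
\]
Partial sums of $\varepsilon_u$ within the loop are $O(\sqrt{h\ell})=O(\nu_t/\alpha_t)$. Summation by parts thus bounds the first sum by $C(h\alpha_t/t)(\nu_t/\alpha_t)\le C\alpha_th\nu_t$. The second sum is also $O(\alpha_th\nu_t)$. Since $\alpha_t\Lambda_{t+h}=W_t+O(\alpha_th)$ and $\|\zeta_t\|\le C\nu_t/\alpha_t$, we get $\Lambda_{t+h}\delta_t=W_t\zeta_t+O(h\nu_t)$. Therefore
\[
 \sqrt n(\tX-\tX')=W_t\zeta_t+O(h\nu_t).
\]
Finally, $\|\tX'\|\le C\sqrt n\,\nu_n$ and \eqref{eq:Cdiff} yield
\[
 \tY-\tY'=\tC^{-1/2}(\tX-\tX')+\{\tC^{-1/2}-(\tC')^{-1/2}\}\tX'=n^{-1/2}G_t\zeta_t+O(h\ell\nu_t/\sqrt n).
\]
By \eqref{eq:steps}, $\ell\nu_t/\sqrt n=\alpha_t\{\ell^3/(n\alpha_t)\}^{1/2}\le\alpha_t$.
\end{proof}

\subsection{Problem Specific Bounds}\label{app:specific}

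For $i\le j$, put $\rho_{i,j}=\exp(-c_*\sum_{i\le u<j}\alpha_u)$. The constant $c_*\in(0,(1-\gamma)p_0/k_0]$ is chosen in the next proof.

\begin{lemma}\label{lem:good}
The following hold on $\cE$, for all indices in $[t_0,n]$ at which the quantities are defined.
\begin{itemize}
\item[(i)] For any probability vectors $\mathbf p_u$, the matrices $B_u^{\mathbf p}=I-\alpha_u\bu_{x_u}(\bu_{x_u}-\gamma\mathbf p_u)^\top$ satisfy $\|B^{\mathbf p}_{j-1}\cdots B^{\mathbf p}_i\|\le C\rho_{i,j}$.
\item[(ii)] $\|\Lambda_t\|\le C/\alpha_t$, \ $\|W_t\|+\|\Lambda_t-\Lambda_{t+1}\|\le C$, and $\|W_t-W_{t-1}\|\le C\alpha_t$.
\item[(iii)] $\|e_t\|\le C\nu_t$ and $\|\Delta_t\|\le C(\nu_t+\rho_{t_0,t})$. Also, without restriction to $\cE$, $\|e_t\|_{L^2}\le C\sqrt{\alpha_t}$.
\item[(iv)] $cI\preceq\tC\preceq CI$, and
\begin{equation}\label{eq:ident}
 \frac1n\sum_tW_tD_t=L^{-1}+O(\nu_n),\qquad\tC=\frac1n\sum_tW_tD_t\Gamma W_t^\top+O(\nu_n).
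\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) The matrices are nonnegative with row sums at most one. Apply them successively to the all-ones vector, and call the running vector $f$. It stays in $[0,1]^d$. A visit to $x$ at time $u$ replaces $f(x)-\gamma$ by at most $(1-\alpha_u)(f(x)-\gamma)$. Hence the product over an interval has maximum row sum at most
\[
 \gamma+(1-\gamma)\max_x\exp\Bigl(-\sum_{u:\,x_u=x}\alpha_u\Bigr).
\]
On a block $[k,k+\lceil1/\alpha_k\rceil)$, (E1) and \eqref{eq:steps} make each of these sums at least $p_0/(8k_0)$. The product over the block therefore contracts the maximum norm by a fixed factor. Each block has total stepsize at most $2$, so $[i,j)$ contains at least $\frac12\sum_{i\le u<j}\alpha_u-1$ consecutive blocks. This proves (i) for small enough $c_*$.

(ii) Part (i) and Lemma~\ref{lem:sums} give $\|\Lambda_t\|\le C\sum_{k\ge t}\rho_{t,k}\le C/\alpha_t$. The other bounds follow from \eqref{eq:steps} and
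\begin{equation}\label{eq:tele}
 \Lambda_t-\Lambda_{t+1}=I-W_tA_t .
\end{equation}

(iii) We have $e_t=\sum_{t_0\le u<t}\alpha_uB_{t-1}\cdots B_{u+1}\varepsilon_u$. These coefficients satisfy the hypotheses of Lemma~\ref{lem:slow} with $\omega_u=C\alpha_u\rho_{u,t}$. Together with (E2) and Lemma~\ref{lem:sums}, this gives $\|e_t\|\le C\nu_t$. For the moment bound, multiply the coefficients by $\one_\cE$ and use the $L^2$ version of Lemma~\ref{lem:slow}, with a constant $\Theta$ by orthogonality of the $\varepsilon_u$.

The difference $V(Q_t)(s)-V^\star(s)$ lies between the smallest and largest coordinates of $\Delta_t$. Hence $\Delta_{t+1}=B_t^{\mathbf p}\Delta_t+\alpha_t\varepsilon_t$ for suitable probability vectors $\mathbf p_t$. The same argument applies, with an additional initial term $O(\rho_{t_0,t})$.

(iv) Summing \eqref{eq:tele} gives $\sum_tW_tA_t=nI+O(t_0)$. Both identities in \eqref{eq:ident} now follow from Lemma~\ref{lem:slow} with constant $\omega_u$, applied to the third and second sequences in (E2). For a unit vector $v$,
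\[
 \frac n2\le\sum_tv^\top W_tA_tv\le2\sum_t|v^\top W_t\bu_{x_t}|.
\]
By Cauchy--Schwarz, $n^{-1}\sum_t(v^\top W_t\bu_{x_t})^2\ge1/16$. Thus $v^\top\tC v\ge\min_x\sigma^2(x)/16-C\nu_n\ge c$. The upper bound follows from (ii).
\end{proof}

\subsection{Supporting Lemmas}\label{app:support}

\begin{lemma}[Stepsize sums]\label{lem:sums}
For $i\le j$, we have $(\alpha_i/\alpha_j)\rho_{i,j}\le C\rho_{i,j}^{1/2}$. Moreover,
\[
 \sum_{j\ge i}\rho_{i,j}\le\frac C{\alpha_i},\qquad\sum_{i\le j}\alpha_i\rho_{i,j}\le C,\qquad\sum_{i\le j}\alpha_i^{3/2}\rho_{i,j}\le C\sqrt{\alpha_j}.
\]
\end{lemma}

\begin{proof}
Since $1/(u+b)=o(\alpha_u)$,
\[
 \log\frac{\alpha_i}{\alpha_j}\le\sum_{i\le u<j}\frac1{u+b}\le C+\frac{c_*}2\sum_{i\le u<j}\alpha_u,
\]
which is the first claim. Both $\sum_{j\ge i}\alpha_j\rho_{i,j}^{1/2}$ and $\sum_{i\le j}\alpha_i\rho_{i,j}^{1/2}$ are bounded by comparison with $\int_0^\infty e^{-c_*y/2}dy$, because all stepsizes are at most one. Combining this with the first claim gives the three sums.
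\end{proof}

The next lemma allows the weights to depend on the future.

\begin{lemma}[Slowly varying weights]\label{lem:slow}
Let $t_0\le i<j\le n$. For $i\le u<j$, let $v_u$ be vectors or matrices and let $w_u$ be linear maps. Suppose that, for deterministic $\omega_u$ and $\Theta$,
\[
 \|w_u\|\le\omega_u,\qquad\|w_u-w_{u-1}\|\le\alpha_u\omega_u\quad(u>i),\qquad
 \Bigl\|\sum_{k\le u<l}v_u\Bigr\|\le\Theta\sqrt{l-k}\quad(i\le k<l\le j).
\]
Then
\[
 \Bigl\|\sum_{i\le u<j}w_uv_u\Bigr\|\le C\Theta\Bigl(\sum_{i\le u<j}\omega_u\sqrt{\alpha_u}+\frac{\omega_{j-1}}{\sqrt{\alpha_{j-1}}}\Bigr).
\]
For bounded $\omega_u$ and $j=n$, the right side is $O(\Theta n\sqrt{\alpha_n})$. If the third hypothesis holds in $L^p$, then so does the conclusion, whatever the dependence between $(w_u)$ and $(v_u)$.
\end{lemma}

\begin{proof}
Define $\bar v_i=0$ and $\bar v_{u+1}=(1-\alpha_u)\bar v_u+\alpha_uv_u$. For fixed $u>i$, we have $\bar v_u=\sum_{i\le k<u}g_kv_k$ with $g_k=\alpha_k\prod_{k<l<u}(1-\alpha_l)$. These coefficients are nondecreasing in $k$ by the second inequality in \eqref{eq:steps}, and their sum is at most one. Put $g_{i-1}=0$. Then $\bar v_u=\sum_k(g_k-g_{k-1})\sum_{k\le l<u}v_l$. By Cauchy--Schwarz,
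\[
 \|\bar v_u\|\le\Theta\sum_{i\le k<u}(g_k-g_{k-1})\sqrt{u-k}\le\Theta\Bigl(g_{u-1}\sum_{i\le k<u}g_k\Bigr)^{1/2}\le\Theta\sqrt{\alpha_{u-1}},
\]
pathwise or in $L^p$ according to the hypothesis. Now substitute $v_u=\bar v_u+(\bar v_{u+1}-\bar v_u)/\alpha_u$ and sum by parts:
\[
 \sum_{i\le u<j}w_uv_u=\frac{w_{j-1}}{\alpha_{j-1}}\bar v_j+\sum_{i<u<j}\Bigl(w_u-\frac{w_u}{\alpha_u}+\frac{w_{u-1}}{\alpha_{u-1}}\Bigr)\bar v_u .
\]
The map in parentheses has norm at most $3\omega_u$, and the triangle inequality finishes the proof.
\end{proof}

\begin{lemma}[Stein equation; Lemma D.4 in \cite{Liu2}]\label{lem:stein}
For every $1$-Lipschitz $f:\R^d\to\R$, there is a smooth $\psi$ with $\|\nabla\psi\|\le1$, $\|\nabla^2\psi\|\le C$ and $\|\nabla^3\psi\|\le C\ell$ everywhere, such that
\[
 \sup_y\bigl|\tr\nabla^2\psi(y)-y^\top\nabla\psi(y)-f(y)+\E f(Z)\bigr|\le C/n .
\]
\end{lemma}

This is the cited lemma with covariance $I$ and smoothing parameter $1/n$, together with a gradient bound. Its solution is $\psi=-\int_0^\infty\{P_sf_n-\E f_n(Z)\}ds$, where $f_n(y)=\E f(y+Z/n)$ and $P_s$ is the Ornstein--Uhlenbeck semigroup. The gradient bound follows from $\nabla P_sf_n=e^{-s}P_s\nabla f_n$.

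\begin{lemma}[Matrix square roots]\label{lem:sqrt}
If $U\succeq cI$ and $U'\succeq0$, then $\|U^{1/2}-(U')^{1/2}\|\le c^{-1/2}\|U-U'\|$. If also $U'\succeq cI$, then $\|U^{-1/2}-(U')^{-1/2}\|\le c^{-3/2}\|U-U'\|$.
\end{lemma}

\begin{proof}
The matrix $E=U^{1/2}-(U')^{1/2}$ solves $U^{1/2}E+E(U')^{1/2}=U-U'$. Hence $E=\int_0^\infty e^{-sU^{1/2}}(U-U')e^{-s(U')^{1/2}}ds$, which gives the first bound. The difference of the inverse roots is $-U^{-1/2}E(U')^{-1/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We keep the notation of Appendix~\ref{app:upper}. Proposition~\ref{prop:bias} bounds the mean of $X_n$ from below. The lemmas in Section~\ref{app:specific2} show that studentization cannot cancel this mean.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $K=\min\{M,\lfloor c_2n^{\beta/2}\rfloor\}$ if $M\ge K_0$, and $K=1$ otherwise. For $n$ large, Proposition~\ref{prop:bias} applies and $Kn^{1/2-\beta}\ge c\Psi_n(M)$. This proves the bound on the mean.

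Let $\oC$ be the deterministic matrix defined in \eqref{eq:det} below. By Lemmas~\ref{lem:counter}, \ref{lem:cov} and \ref{lem:transfer},
\[
 cKn^{1/2-\beta}\le\|\E X_n\|\le W_1(X_n,\N(0,\oC))\le CW_1(Y_n,Z)+CK\nu_n .
\]
Since $\nu_n=o(n^{1/2-\beta})$, the last term can be absorbed on the left.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The first assertion follows from Theorem~\ref{thm:upper}. For the second, apply Theorem~\ref{thm:lower} with $M=\min\{M_n,\lceil n^{\beta-1/2}\rceil\}$. Then $\Psi_n(M)$ is bounded and does not tend to zero. By Theorem~\ref{thm:upper}, $X_n$ and $Y_n$ are bounded in $L^2$. For either sequence, convergence in distribution would therefore imply convergence in $W_1$, which contradicts Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias}}

\begin{proof}
By Proposition~\ref{prop:linear}, it suffices to prove the bound for $\tX$. On the MDP \eqref{eq:mdp}, $(Lf)(s,a)=f(s,a)-\frac14\{f(1,1)+f(-1,1)\}$. Therefore
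\[
 (Lf)(s,a)=f^{(0)}+sf^{(1)}+af^{(2)}+saf^{(3)},
\]
where
\[
 f^{(0)}=\frac{f(1,-1)+f(-1,-1)}4,\qquad
 \bigl(f^{(1)},f^{(2)},f^{(3)}\bigr)=\frac14\sum_{s,a}(s,a,sa)f(s,a).
\]
Since $\E[e_{t+1}-e_t\mid\cF_t]=-\alpha_t\bu_{x_t}(Le_t)(x_t)$, we have, for $i=1,2$,
\[
 \E e_{t+1}^{(i)}=\Bigl(1-\frac{\alpha_t}4\Bigr)\E e_t^{(i)}-\frac{\alpha_t}4F_{i,t},
\]
with
\[
 F_{1,t}=\E\bigl[s_te_t^{(0)}+s_ta_te_t^{(2)}+a_te_t^{(3)}\bigr],\qquad
 F_{2,t}=\E\bigl[a_te_t^{(0)}+s_ta_te_t^{(1)}+s_te_t^{(3)}\bigr].
\]
Both vanish at $t=t_0$. Unrolling and summing gives
\begin{equation}\label{eq:mean}
 \sqrt n\,\E\tX^{(i)}=-\frac14\sum_tw_tF_{i,t},\qquad w_t=\alpha_t\sum_{k=t+1}^n\prod_{t<u<k}\Bigl(1-\frac{\alpha_u}4\Bigr).
\end{equation}
Lemma~\ref{lem:sums} gives $0\le w_t\le C$. Using $\alpha_t\ge\alpha_k$ and telescoping,
\[
 w_t\ge4\Bigl\{1-\prod_{t<u\le n}(1-\alpha_u/4)\Bigr\}\ge1\qquad(t\le n/2).
\]
We will use the following facts for $t>t_0$. The sign $s_t$ is uniform and independent of $\cF_{t-1}$, while $m_t$ and $e_{t-1}$ are $\cF_{t-1}$-measurable. Given $\cF_{t-1}$ and $s_t$, which together determine $e_t$, the action has mean $\phi(m_t)/2$. Finally, Lemma~\ref{lem:good}(iii) gives
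\begin{equation}\label{eq:onestep}
 e_t^{(0)}=e_{t-1}^{(0)}+\frac{\alpha_{t-1}}{32}s_t\one\{a_{t-1}=-1\}+O_{L^1}(\alpha_t^{3/2}).
\end{equation}

\paragraph{The case $K=1$.}
Here $\phi=0$, so
\[
 F_{1,t}=\E[s_te_t^{(0)}]=\frac{\alpha_{t-1}}{64}+O(\alpha_t^{3/2})\ge\frac{\alpha_t}{128}\qquad(t>t_0).
\]
By \eqref{eq:mean}, $|\E\tX^{(1)}|\ge c\sqrt n\,\alpha_n$.

\paragraph{The case $K\ge2$.}
Replacing $e_t$ by $e_{t-1}$ in $F_{2,t}$ costs $O(\alpha_t)$. Conditioning on $\cF_{t-1}$ then gives
\[
 F_{2,t}=\tfrac12\eta_t+O(\alpha_t),\qquad\eta_t=\E\bigl[\phi(m_t)e_{t-1}^{(0)}\bigr],\qquad|\eta_t|\le C\sqrt{\alpha_t}.
\]
Lemma~\ref{lem:counter} states that $\phi(m_{t+1})=\lambda\phi(m_t)+s_tg(m_t)$, where $g\ge0$. Multiplying this by \eqref{eq:onestep},
\[
 \eta_{t+1}=\lambda\eta_t+\frac{\alpha_{t-1}}{32}\E\bigl[g(m_t)\one\{a_{t-1}=-1\}\bigr]+O(\alpha_t^{3/2})
 \ge\lambda\eta_t+\frac{\alpha_t}{128K}-C\alpha_t^{3/2}.
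\]
For the inequality, note that $m_t$ is a function of $(s_{t-1},m_{t-1})$. Given this pair, $a_{t-1}=-1$ has probability at least $1/4$, and $\E g(m_t)\ge1/K$.

For $t\ge4t_0$, iterate over the preceding $k=\lfloor t/2\rfloor$ steps. Since $2K^{-2}\le1-\lambda\le5K^{-2}$,
\[
 \eta_t\ge(1-\lambda^k)\frac{K\alpha_t}{640}-CK^2\alpha_t^{3/2}-C\lambda^k\sqrt{\alpha_t}.
\]
If $K^2\alpha_t\le1$, then $\lambda^k\le e^{-2k\alpha_t}\le\alpha_t$ for $n$ large. Hence there is a constant $c_1\in(0,1]$ such that
\[
 \eta_t\ge K\alpha_t/1000\qquad\text{whenever }t\ge4t_0\text{ and }K^2\alpha_t\le c_1 .
\]
If $K^2\alpha_t>c_1$, we still have $\eta_t\ge-C\sqrt{\alpha_t}\ge-CK\alpha_t$.

Let $\delta\in(0,1/4]$. Choose $c_2=c_2(\delta)\le1$ so that $K\le c_2n^{\beta/2}$ implies $K^2\alpha_t\le c_1$ for all $t\ge\delta n$. Then, for $n$ large,
\begin{align*}
 \sum_tw_tF_{2,t}&\ge cK\sum_{\delta n\le t\le n/2}\alpha_t-CK\sum_{t_0\le t<\delta n}\alpha_t-Ct_0-Cn\alpha_n\\
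 &\ge\bigl(cK-C\delta^{1-\beta}K-C\bigr)n\alpha_n,
\end{align*}
where $c$ and $C$ do not depend on $\delta$. Fix $\delta$ small and then $K_0$ large. For $K\ge K_0$, \eqref{eq:mean} yields $|\E\tX^{(2)}|\ge cK\sqrt n\,\alpha_n$.
\end{proof}

\subsection{Problem Specific Bounds}\label{app:specific2}

\begin{lemma}[The counter]\label{lem:counter}
For $K\ge2$, put $\lambda=\cos(\pi/K)$ and $g(m)=\sin(\pi/K)\sin(\pi(m-\frac12)/K)$. Then $\lambda\ge0$ and
\[
 \phi(m_{t+1})=\lambda\phi(m_t)+s_tg(m_t),\qquad\frac2{K^2}\le1-\lambda\le\frac5{K^2},\qquad0\le g\le\frac\pi K,\qquad\E g(m_t)\ge\frac1K .
\]
For every $K\ge1$, Assumption~\ref{ass:freq} holds with $\mu\equiv1/4$ and $\tau=CK^2$.
\end{lemma}

\begin{proof}
The formula for $\phi$ gives $\phi(0)=\phi(1)$ and $\phi(K+1)=\phi(K)$. Thus $\phi(m_{t+1})=\phi(m_t+s_t)$, and the identity is the addition formula for the cosine. The bounds on $\lambda$ and $g$ are elementary. The memory is a random walk with a symmetric kernel, so it stays uniform. Since $g(m)=\{\phi(m+1)-\phi(m-1)\}/2$,
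\[
 \E g(m_t)=\frac{\phi(K)-\phi(1)}K=\frac2K\cos\frac\pi{2K}\ge\frac1K .
\]
For $t\ge1$, we have $\Prob(x_t=(s,a)\mid\cF_{t-1})=\frac14+\frac a8\phi(m_t)$. Sums of $k$ bounded martingale differences are $O(\sqrt k)$ in $L^4$. It therefore remains to bound the sums of $\phi(m_t)$ when $K\ge2$. With $k=j-i$,
\[
 \Bigl\|\sum_{i\le t<j}\phi(m_t)\Bigr\|_{L^4}=\frac1{1-\lambda}\Bigl\|\phi(m_i)-\phi(m_j)+\sum_{i\le t<j}s_tg(m_t)\Bigr\|_{L^4}\le C(K^2+K\sqrt k).
\]
This is $O(K\sqrt k)$ if $k\ge K^2$. Otherwise the trivial bound $k\le K\sqrt k$ suffices.
\end{proof}

The next two lemmas hold for any MDP satisfying Assumption~\ref{ass:mdp} and any controller in $\cB_M$. Under Assumption~\ref{ass:freq}, define the deterministic weights and covariance
\begin{equation}\label{eq:det}
 \overline\Lambda_n=I,\quad\overline\Lambda_t=I+\overline\Lambda_{t+1}(I-\alpha_tA),\qquad
 \oW_t=\alpha_t\overline\Lambda_{t+1},\qquad\oC=\frac1n\sum_t\oW_tS\oW_t^\top .
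\end{equation}
Apart from the first $t_0$ terms, $\oC$ is the matrix $C_n$ of \cite{Liu2}.

\begin{lemma}[Covariance comparison]\label{lem:cov}
Under Assumption~\ref{ass:freq}, $\|\oC\|+\|\Sigma_\infty\|\le C$ and
\[
 \|(\tC-\oC)\one_\cE\|_{L^2}\le C\sqrt\tau\,\nu_n,\qquad
 \|(\tC-\Sigma_\infty)\one_\cE\|_{L^2}\le C\{\nu_n+n^{\beta-1}+\tau n^{-\beta}\}.
\]
\end{lemma}

\begin{proof}
Since $\mu\ge p_0/k_0$, we have $\|A^{-1}\|\le C$, and $I-\alpha_tA$ is nonnegative with row sums at most $1-c_*\alpha_t$. The bounds in Lemma~\ref{lem:good}(ii) thus hold for the deterministic weights. This proves the first claim.

Subtracting the recursions for $\Lambda$ and $\overline\Lambda$ gives
\[
 W_t-\oW_t=\alpha_t\sum_{t<u<n}\oW_u(A-A_u)B_{u-1}\cdots B_{t+1}.
\]
The sequence $A-A_u=(D-D_u)L+(D_uL-A_u)$ has partial sums over $k$ steps of $L^4$ norm $O(\sqrt{\tau k})$. Lemma~\ref{lem:slow} with $\omega_u=C\alpha_t\rho_{t,u}$, followed by Lemma~\ref{lem:sums}, yields
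\begin{equation}\label{eq:Wfluct}
 \|(W_t-\oW_t)\one_\cE\|_{L^4}\le C\sqrt{\tau\alpha_t}.
\end{equation}
In the expression for $\tC$ in \eqref{eq:ident}, first replace $W_t$ by $\oW_t$ using \eqref{eq:Wfluct}. Then replace $D_t$ by $D$ using Lemma~\ref{lem:slow}. Each step costs $O(\sqrt{\tau\alpha_n})$ in $L^2$, which proves the comparison with $\oC$.

For the comparison with $\Sigma_\infty$, let $\Xi_u=\overline\Lambda_u-A^{-1}/\alpha_{u-1}$. Then $\|\Xi_n\|\le C/\alpha_n$ and
\[
 \Xi_u=\Xi_{u+1}(I-\alpha_uA)+(\alpha_u^{-1}-\alpha_{u-1}^{-1})A^{-1}.
\]
The last term is $O(u^{\beta-1})$. By Lemma~\ref{lem:sums}, $\|\oW_t-A^{-1}\|=\alpha_t\|\Xi_{t+1}\|\le C(\rho_{t,n}^{1/2}+t^{\beta-1})$. Put $E_t=W_t-A^{-1}$. Combining this estimate with \eqref{eq:Wfluct},
\begin{equation}\label{eq:Esq}
 \Bigl\|\frac{\one_\cE}n\sum_t\|E_t\|^2\Bigr\|_{L^2}\le C(\tau n^{-\beta}+n^{\beta-1}).
\end{equation}
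Let $\widehat D=n^{-1}\sum_tD_t$. Since $L^{-1}=A^{-1}D$, the first identity in \eqref{eq:ident} gives
\[
 \frac1n\sum_tE_tD_t=A^{-1}(D-\widehat D)+O(\nu_n).
\]
Now substitute $W_t=A^{-1}+E_t$ in the second identity. The preceding display controls the two terms that are linear in $E_t$. Hence, on $\cE$,
\[
 \|\tC-\Sigma_\infty\|\le C\Bigl(\|\widehat D-D\|+\nu_n+\frac1n\sum_t\|E_t\|^2\Bigr).
\]
Finally, $\|\widehat D-D\|_{L^2}\le C(\sqrt{\tau/n}+t_0/n)$ and $\sqrt{\tau/n}\le n^{\beta-1}+\tau n^{-\beta}$. Together with \eqref{eq:Esq}, this proves the lemma.
\end{proof}

\begin{lemma}[Removing the studentization]\label{lem:transfer}
For a deterministic matrix $0\preceq U\preceq CI$,
\[
 W_1(X_n,\N(0,U))\le C\bigl\{W_1(Y_n,Z)+\|(\tC-U)\one_\cE\|_{L^2}+\nu_n\bigr\}.
\]
\end{lemma}

\begin{proof}
On an extension of the probability space, couple $Z$ optimally with $Y_n$, and write
\[
 X_n-U^{1/2}Z=\hC^{1/2}(Y_n-Z)+(\hC^{1/2}-U^{1/2})Z .
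\]
On $\cE$, Proposition~\ref{prop:linear} and Lemmas~\ref{lem:good}(iv) and \ref{lem:sqrt} bound its norm by $C\|Y_n-Z\|+C(\|\tC-U\|+\nu_n)\|Z\|$. Take expectations and apply Cauchy--Schwarz. The contribution of $\cE^c$ is $O(1/n)$, since $\|X_n\|\le C\sqrt n$.
\end{proof}

\section{Proofs for Section~\ref{sec:limit}}

\subsection{Proof of Theorem~\ref{thm:limit}}

\begin{proof}
Apply Lemma~\ref{lem:transfer} with $U=\Sigma_\infty$. Theorem~\ref{thm:upper} bounds the first term, Lemma~\ref{lem:cov} bounds the second, and $\nu_n\le\Psi_n(M)$. Bounded values of $n$ are covered by increasing $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
The upper bound is Theorem~\ref{thm:limit} with $\tau=M\sqrt n$.

If $K\le\min\{M,n^{\beta/2}\}$, then $CK^2\le M\sqrt n$ for $n$ large. By Lemma~\ref{lem:counter}, all these counters belong to the class that defines $\mathcal W_n(M)$. Since $Z_\infty$ is centered, Theorem~\ref{thm:lower} gives $\mathcal W_n(M)\ge c\Psi_n(M)$. It remains to show that $\mathcal W_n(M)\ge cn^{\beta-1}$. For $\beta\le3/4$, this follows from the bound just proved.

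For $\beta>3/4$, we use the $1$-counter and a covariance comparison of the kind used in \cite{Liu2}. Theorem~\ref{thm:upper} and Lemmas~\ref{lem:cov} and \ref{lem:transfer} give
\[
 W_1(X_n,\N(0,\oC))\le Cn^{1/2-\beta}=o(n^{\beta-1}).
\]
The unit vector $v(s,a)=s/2$ satisfies $v^\top A=v^\top/4$. Hence $v^\top\oW_t=w_tv^\top$, with $w_t$ as in \eqref{eq:mean}. Telescoping \eqref{eq:det} gives $\sum_tw_t=4n+O(t_0)$. Since $S=I/256$,
\[
 256\,v^\top(\oC-\Sigma_\infty)v=\frac1n\sum_tw_t^2-16=\frac1n\sum_t(w_t-4)^2+O(t_0/n).
\]
For the last $\lfloor1/\alpha_n\rfloor$ indices, $w_t\le\alpha_t(n-t)\le2$. The right side is therefore at least $cn^{\beta-1}$. Testing with the $1$-Lipschitz function $y\mapsto|v^\top y|$ gives $W_1(\N(0,\oC),Z_\infty)\ge cn^{\beta-1}$. The triangle inequality completes the proof.
\end{proof}

\end{document}
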